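\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{List-Recovery of Convolutional Codes over Prime Fields}
\author{Claude}
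\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We ask which linear codes over a fixed prime field $\F_q$ reach the list-recovery capacity $1-\log_q\ell$. Random linear codes do, and Doron, Mosheiff, Resch and Ribeiro traced their short output lists to the lack of additive structure in prime fields. We show that, for output lists of subexponential size, randomness can be replaced by a linear-algebraic condition. It holds for two classes of codes.
\begin{itemize}
\item \emph{Every} semistable time-invariant convolutional code of unbounded memory. Semistable means that the code has no excess intersection with a finite-memory code. An example is $u\mapsto(u,\theta u)$, for any power series $\theta$ whose coefficients are not eventually periodic.
\item \emph{Every} code that corrects erasure bursts of all lengths with optimal delay. We give such a code for each rate. Its parity-check matrix is a sheared Pascal triangle.
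\end{itemize}
For a code of rate $R$ and length $n$ in either class, the largest output list over all input lists of size $\ell$ has size $q^{\max(0,\,R-1+\log_q\ell)n+o(n)}$. No code has a smaller exponent. The same codes reach the capacities for list-recovery from erasures and from errors, with output lists of size $q^{o(n)}$, when the corrupted positions are random and the input lists are adversarial. They also reach the Shannon capacity of every finite symmetric channel over $\F_q$, with vanishing symbol error probability.

The list-size bound fails over every non-prime field, and its $o(n)$ term cannot be replaced by any fixed sublinear function. The proof combines an entropy argument across scales with the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}

In \emph{list-recovery}, a decoder is given input lists $T_1,\dots,T_n\subseteq\F_q$ of size at most $\ell$. It must find the words of a code $\cC\subseteq\F_q^n$ that lie in the rectangle $T_1\times\cdots\times T_n$. We write $L_\ell(\cC)$ for the largest number of codewords in such a rectangle. Averaging over random input lists shows that a code of rate $R$ has
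\begin{equation}\label{eq:lower}
L_\ell(\cC)\ge q^{(R-1+\log_q\ell)_+\,n},\qquad\text{where }x_+=\max(x,0).
\end{equation}
Thus output lists are exponentially large above the \emph{capacity} $1-\log_q\ell$, while random codes have bounded output lists below it.

There are two noisy versions of the problem, whose capacities we recall (see~\cite{Res20,DMRR25}).
\begin{itemize}
\item With \emph{erasures}, an $\alpha$ fraction of the input lists are replaced by $\F_q$. The capacity is
\[
R^*_{\mathrm{erasures}}=(1-\alpha)(1-\log_q\ell).
\]
\item With \emph{errors}, a fraction $\rho<1-\ell/q$ of the input lists may miss the transmitted symbol. The capacity is
\[
R^*_{\mathrm{errors}}=1-h_{q,\ell}(\rho),\qquad h_{q,\ell}(\rho)=\rho\log_q\frac{q-\ell}{\rho}+(1-\rho)\log_q\frac{\ell}{1-\rho}.
\]
\end{itemize}

Doron, Mosheiff, Resch and Ribeiro~\cite{DMRR25} proved that a random linear code over a fixed \emph{prime} field, at distance $\eps$ from capacity, has output lists of size $O(1/\eps)$ for $2\le\ell<q$. Their reason is that rectangles over a prime field are \emph{mixing}, that is, far from closed under addition. Over other fields the input lists can be subgroups, and the output lists can be exponential in $1/\eps$~\cite{GLM22}.

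Mixing is a property of the input lists and has nothing to do with how the code was sampled. So one may wonder whether the code has to be random at all. Over a prime field, \emph{which} linear codes reach list-recovery capacity?

\paragraph{Prior work}
Over a fixed field, the known ways of reaching $1-\log_q\ell$ rest on the probabilistic method. Random linear codes are analyzed below capacity in~\cite{ZP81,DMRR25}, the latter building on~\cite{GHK11}, and above capacity in~\cite{DLM26}. Deterministic constructions with bounded lists can be obtained by concatenating a high-rate outer code, such as that of~\cite{HRW20}, with an inner code found by exhaustive search. We know of no algebraic criterion which guarantees that a given code over a fixed field reaches this capacity.

More is known over large alphabets. Subspace design codes are list-recoverable up to the Singleton bound~\cite{BCDZ25}. So are Reed--Solomon codes over primes $q\ge n$, for bounded $\ell$~\cite{BCP26,Jer26}. In these results the alphabet is large compared with $\ell$, and the term $\log_q\ell$ is negligible.

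For memoryless noise, specific families known to reach Shannon capacity include polar codes~\cite{Ari09,STA09} and Reed--Muller codes~\cite{RP24,AS23}. Random time-invariant convolutional codes reach it as well~\cite{SF00}. To our knowledge, this was not known for any particular convolutional code given by a closed formula.

\subsection{Our Contribution}

We give a deterministic condition under which a linear code over a prime field attains the exponent in~\eqref{eq:lower}, for all input lists at once. We then verify it for two large classes of codes. In all statements $q$ is fixed and $n$ tends to infinity.

\paragraph{Convolutional codes.}
A \emph{convolutional code} of rate $k/m$, where $0<k<m$, is a $k$-dimensional subspace $\cK\le\F_q((z))^m$. Its truncation
\[
\cK^{[N]}=(\cK\cap\F_q[[z]]^m)\bmod z^N
\]
is a linear code of length $n=mN$ and rate $k/m$. A subspace is \emph{rational} if it is spanned by vectors of polynomials. The rational subspaces are the usual finite-memory codes. Put
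\[
\mu(\cK)=\max_{\cU\ne0\text{ rational}}\frac{\dim(\cK\cap\cU)}{\dim\cU}.
\]
Taking $\cU$ to be the whole space gives $\mu(\cK)\ge k/m$. We call $\cK$ \emph{semistable} if equality holds.

\begin{theorem}[convolutional codes]\label{thm:conv}
Let $q$ be prime and $1\le\ell\le q$. Every convolutional code $\cK$ over $\F_q$ satisfies
\[
L_\ell(\cK^{[N]})\le q^{(\mu(\cK)-1+\log_q\ell)_+\,n+o(n)}.
\]
In particular, every semistable code attains the exponent in~\eqref{eq:lower}. Conversely, if $\mu(\cK)>1-\log_q\ell$, then $L_\ell((A\cK)^{[N]})\ge q^{\Omega(n)}$ for some $A\in GL_m(\F_q(z))$.
\end{theorem}

The quantity $\mu$ is invariant under $GL_m(\F_q(z))$. So the theorem determines exactly when a code and all its rational changes of basis have subexponential lists. For codes with one generator or one parity check, semistability is simple to state.

\begin{corollary}\label{cor:one}
Let $q$ be prime, let $m\ge2$, and let $g_1,\dots,g_m\in\F_q[[z]]$ be not all zero. If the $g_j$ are linearly independent over $\F_q(z)$, then both
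\[
\{(g_1u,\dots,g_mu):u\in\F_q((z))\}\quad\text{and}\quad\{x:g_1x_1+\cdots+g_mx_m=0\}
\]
are semistable. For $2\le\ell\le q^{1/m}$, the truncations of the second code have $L_\ell=q^{o(n)}$ if and only if that code has no nonzero word of finite weight.
\end{corollary}

For instance, the rate-$1/2$ code $u\mapsto(u,\theta u)$ attains the optimal exponent whenever the coefficients of $\theta$ are not eventually periodic. They may be the Thue--Morse sequence, or the indicator sequence of the primes.

\paragraph{Burst-correcting codes.}
The second class needs no time-invariance. Say that a linear code \emph{corrects bursts at rate $R$} if the following holds for every interval $W$ of coordinates: the first $\lfloor(1-R)|W|\rfloor$ symbols of $W$ are determined by the symbols before $W$ and the remaining symbols of $W$. For a code of rate $R$, this is the classical optimal tradeoff between burst length and delay~\cite{For71,MS04}.

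For $R\in(0,1)$, put $t_i=\lfloor(1-R)i\rfloor$ and define the \emph{Pascal code}
\begin{equation}\label{eq:pascal}
\cP_{n,R}=\Big\{x\in\F_q^n:\ \sum_{i=0}^{n-1}x_i\,\frac{z^{t_i}}{(1-z)^i}\equiv0\pmod{z^{t_n}}\Big\}.
\end{equation}
Its parity-check matrix consists of binomial coefficients, with column $i$ moved down by $t_i$ rows.

\begin{theorem}[burst-correcting codes]\label{thm:burst}
Let $q$ be prime, $1\le\ell\le q$ and $R\in(0,1)$. Every linear code $\cC\le\F_q^n$ that corrects bursts at rate $R$ satisfies
\[
L_\ell(\cC)\le q^{(R-1+\log_q\ell)_+\,n+o(n)}.
\]
The code $\cP_{n,R}$ has dimension $\lceil Rn\rceil$ and corrects bursts at rate $R$.
\end{theorem}

\paragraph{Erasures, errors and memoryless channels.}
The same proof handles noise whose positions are random.

\begin{theorem}[informal; see Theorems~\ref{thm:erasures}, \ref{thm:errors} and~\ref{thm:channel}]\label{thm:noise}
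Let $q$ be prime. Consider the truncations of a semistable convolutional code of rate $R$, or codes that correct bursts at rate $R$.
\begin{enumerate}
\item Suppose that $R\le R^*_{\mathrm{erasures}}$ and that positions are erased independently with probability $\alpha$. With high probability, all choices of the remaining input lists give output lists of size $q^{o(n)}$.
\item Suppose that $R\le R^*_{\mathrm{errors}}$, that positions are marked independently with probability $\rho$, and that an adversary then chooses input lists which contain the transmitted symbol at each unmarked position. A randomized decoder finds $q^{o(n)}$ codewords that include the transmitted one with probability $1-o(1)$.
\item On every symmetric memoryless channel with input alphabet $\F_q$, finite output alphabet and capacity greater than $R$, the optimal average symbol error probability tends to zero.
\end{enumerate}
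\end{theorem}

For $q=2$, the last item says that $u\mapsto(u,\theta u)$ reaches the Shannon limit of the binary symmetric channel for every non-rational $\theta$. All our results are information-theoretic, and we make no claim about efficient decoding.

\begin{remark}[on the restrictions]\label{rem:sharp}
Our output lists are far longer than those of random linear codes, and our error and erasure positions are not adversarial. For these classes of codes both restrictions are necessary, and so is the primality of $q$. Section~\ref{sec:sharp} gives the examples.
\end{remark}

\begin{remark}[on slices of Cantor sets]
Let $q$ be prime, and let $A,B\subseteq\F_q[[z]]$ be defined by restricting each coefficient to $\ell$ values, which may depend on the position. By Corollary~\ref{cor:one} and Theorem~\ref{thm:conv}, for every non-rational $\theta\in\F_q[[z]]$ and every $y\in\F_q[[z]]$, the set $\{u\in A:\theta u+y\in B\}$ has upper box dimension at most $(2\log_q\ell-1)_+$. This is an analogue in positive characteristic of the slicing theorems that Shmerkin~\cite{Shm19} and Wu~\cite{Wu19} proved for real Cantor sets.
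\end{remark}

\subsection{Technical Overview}

Let $X$ be a uniformly random member of an output list, and let $W$ be an interval of coordinates. A decoder who knows all symbols before $W$ learns from the parity checks the coset of $X_W$ modulo a short code $\cC_W$. We call the entropy of $X_W$ given this coset the \emph{ambiguity} of $W$. Our goal is to bound the ambiguity of the whole word.

\paragraph{Choosing a scale.}
Entropy and ambiguity are both subadditive when a window is cut into blocks. They cannot drop substantially at every scale. So there is a scale at which both are almost additive in most windows.

\paragraph{Finding a subgroup.}
If ambiguity is additive, then later checks reveal almost nothing about a block, although the block takes part in those checks. The contribution of the later symbols must therefore mask it. It follows that the syndrome of the window is almost invariant under adding a random vector with almost independent blocks. The polynomial Freiman--Ruzsa theorem turns this vector into a subgroup $U$ that is a direct sum over the blocks. We enlarge $U$ until it accounts for all the ambiguity. Up to small errors, we get
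\[
\text{ambiguity of }W\ \le\ H(X_W\mid X_W\bmod U)-\dim\big((\cC_W+U)/\cC_W\big).
\]

\paragraph{Counting.}
Here we use that $q$ is prime. The subgroup $U$ is a subspace, so each of its cosets meets a rectangle in at most $\ell^{\dim U}$ points. This fact takes the place of mixing in~\cite{DMRR25}. Our condition on the code says that the subtracted term is at least about $(1-R)\dim U$. The ambiguity is then at most about $(R-1+\log_q\ell)\dim U$.

\paragraph{Sources of the ideas.}
The step from stable entropy across scales to an approximate invariance is due to Hochman~\cite{Hoc14}, for self-similar measures on the line. It is also close in spirit to polarization~\cite{Ari09}. Bounding a single slice through its local statistics goes back to Furstenberg; see~\cite{Wu19,Aus22}. Rapaport~\cite{Rap22} removed the Diophantine hypothesis from Hochman's theorem for algebraic contractions. We need no such hypothesis either, because Proposition~\ref{prop:structure} is uniform in the number of blocks. Lemma~\ref{lem:absorb} is an entropic, blockwise form of the asymmetric Balog--Szemer\'edi--Gowers argument~\cite[Section 2.6]{TV06}. The polynomial Freiman--Ruzsa theorem was used for Reed--Muller codes by Abbe, Sandon, Shashkov and Viazovska~\cite{ASSV24}. Section~\ref{sec:conv} uses the maximal destabilizing subobject of Harder and Narasimhan~\cite{HN75}. Pascal matrices appear in a related role in universally decodable matrices~\cite{GV07}.

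\subsection{Open Problems}

\begin{itemize}
\item What is the true list size of the Pascal codes? Our $o(n)$ term is extremely weak, because the proof uses many widely separated scales.
\item Is there an algebraic condition that gives polynomial list size, once a small fraction of extra checks protects the end of the word?
\item Which convolutional codes tolerate adversarial errors whose density is bounded in every long window?
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

Coordinates are numbered $0,\dots,n-1$. An \emph{aligned} interval of length $b$ is one of the form $[jb,(j+1)b)$. For a subspace $D$, we write $x\bmod D$ for the coset $x+D$. An \emph{information set} of $D$ is a set of $\dim D$ coordinates on which $D$ projects injectively.

All random variables take finitely many values. Logarithms, the entropy $H$ and the mutual information $I$ are in base $q$. The symbol $A\sim B$ means that $A$ and $B$ have the same law. To \emph{sample $B$ from $A$} is to draw $B$ from its conditional law given $A$, using fresh randomness.

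\subsection{The Code Model}

For $D\le\F_q^n$ and an interval $W$, the \emph{window code} is
\[
D_W=\{c|_W:\ c\in D,\ c_i=0\text{ for all }i<\min W\}.
\]

\begin{claim}\label{claim:window}
Window codes have the following properties.
\begin{enumerate}
\item If $W'\subseteq W$, then $(D_W)_{W'}=D_{W'}$. If $D\le D'$, then $D_W\le D'_W$.
\item For every partition of the coordinates into intervals $W$, we have $\dim D=\sum_W\dim D_W$.
\item The coset $x|_W\bmod D_W$ is determined by $x\bmod D$ and the symbols of $x$ before $W$.
\end{enumerate}
\end{claim}

\begin{proof}
Items 1 and 3 follow from the definition. For item 2, filter $D$ by the subcodes that vanish before each interval. The successive quotients are the $D_W$.
\end{proof}

Suppose that an interval is cut into consecutive blocks. A \emph{block subspace} is a subspace $U=U_1\oplus\cdots\oplus U_K$ with $U_k$ supported on the $k$-th block. Block subspaces are closed under sums and intersections. The condition behind all our results is the following.

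\begin{definition}[balanced family]\label{def:balanced}
A family of linear codes over $\F_q$ is \emph{$R$-balanced} if for every $b\ge1$ and $\eps>0$ there is a multiple $w$ of $b$ with the following property. Let $\cC$ be in the family, and let $W$ be an aligned interval of length $w$ among its coordinates, cut into blocks of length $b$. Then every block subspace $U\le\F_q^W$ satisfies
\[
\dim(\cC_W\cap U)\le R\dim U+\eps w.
\]
\end{definition}

\subsection{Entropic Tools}

For random variables $A,B$ in an abelian group, the \emph{Ruzsa distance} is
\[
d[A;B]=H(A'-B')-\tfrac12H(A)-\tfrac12H(B),
\]
where $A'\sim A$ and $B'\sim B$ are independent. Since $H(A'-B')\ge\max(H(A),H(B))$, we have
\begin{equation}\label{eq:ruzsa}
H(A'-B')-H(A)\le2d[A;B]\qquad\text{and}\qquad H(A)-H(B)\le2d[A;B].
\end{equation}

The one deep result that we use is the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao.

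\begin{theorem}[{\cite{GGMT25} for $q=2$, and \cite[Theorem 1.3]{GGMT24}}]\label{thm:pfr}
For each prime $q$ there is a constant $C_q$ such that the following holds. For all random variables $A,B$ in a finite $\F_q$-vector space, there is an additive subgroup $V$ with $d[A;u_V]\le C_q\,d[A;B]$, where $u_V$ is uniform on $V$.
\end{theorem}

Because $q$ is prime, $V$ is a subspace. We also need the entropic Balog--Szemer\'edi--Gowers lemma~\cite{Tao10}, in the form of~\cite[Lemma A.2]{GGMT25}. We recall its short proof.

\begin{lemma}\label{lem:bsg}
Let $A,B$ be jointly distributed in an abelian group, and put $\Omega=A+B$. Then
\[
\E_{\omega\sim\Omega}\,d\big[(A\mid\Omega=\omega);(B\mid\Omega=\omega)\big]\le3I(A;B)+2H(\Omega)-H(A)-H(B).
\]
\end{lemma}

\begin{proof}
Let $(A_1,B_1)$ and $(A_2,B_2)$ be copies of $(A,B)$ that are conditionally independent given $\Omega$. Put $Q=A_1-B_2=A_2-B_1$. Submodularity gives
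\[
H(Q)+H(Q,A_1,B_1)\le H(Q,A_1)+H(Q,B_1)\le2H(A)+2H(B).
\]
Also $H(Q,A_1,B_1)=2H(A,B)-H(\Omega)$, so $H(Q)\le H(\Omega)+2I(A;B)$. The left side of the lemma equals $H(Q\mid\Omega)-H(A,B)+H(\Omega)$, and the bound follows.
\end{proof}

\section{Two Classes of Balanced Codes}

This section is pure linear algebra and holds over every finite field.

\subsection{Convolutional Codes}\label{sec:conv}

Let $\cK\le\F_q((z))^m$ have dimension $k$. The module $\cK\cap\F_q[[z]]^m$ is a direct summand of $\F_q[[z]]^m$. It is therefore the kernel of a surjective $\F_q[[z]]$-linear map $M:\F_q[[z]]^m\to\F_q[[z]]^{m-k}$, and $\cK^{[N]}$ is the kernel of $M$ modulo $z^N$. We order the coordinates by powers of $z$, and call the $m$ coefficients of one power a \emph{step}. The window code of $\cK^{[N]}$ on any $N'$ consecutive steps is $\cK^{[N']}$.

We will use the following observation twice. For a fixed subspace $D$, the function $\Phi(U)=\dim(D\cap U)-R\dim U$ satisfies
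\begin{equation}\label{eq:super}
\Phi(U+U')+\Phi(U\cap U')\ge\Phi(U)+\Phi(U').
\end{equation}
On a family of subspaces closed under sums and intersections, the sum of two maximizers of $\Phi$ is thus a maximizer. So there is a \emph{largest maximizer}, which contains all the others.

\begin{proposition}\label{prop:conv}
The family $\{\cK^{[N]}\}_{N\ge1}$ is $\mu(\cK)$-balanced.
\end{proposition}

\begin{proof}
Put $R=\mu(\cK)$ and fix $b$. We use blocks of $b$ steps. These are unions of blocks of length $b$, so this only enlarges the class of block subspaces. For a block subspace $U$ on $K$ blocks, put
\[
\Phi_K(U)=\dim(\cK^{[Kb]}\cap U)-R\dim U.
\]
We show that $\Phi_K(U)$ is bounded independently of $K$ and $U$. Taking $w=Kmb$ with $K$ large then proves the proposition.

\emph{Constant patterns.}
Put $y=z^b$. The vectors $z^je_i$ with $0\le j<b$ form a basis of $\F_q(z)^m$ over $\F_q(y)$, and also a basis of $\F_q((z))^m$ over $\F_q((y))$. For an $\F_q(y)$-subspace $P\le\F_q(z)^m$, let $\widehat P$ be its $\F_q((y))$-span. The map $P\mapsto\widehat P$ preserves dimensions, sums and intersections. Hence
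\[
\Phi(P)=\dim_{\F_q((y))}(\cK\cap\widehat P)-R\dim_{\F_q((y))}\widehat P
\]
has a largest maximizer $P_0$. Multiplication by $z$ is a linear automorphism that preserves $\cK$, so $zP_0=P_0$. Therefore $\widehat P_0$ is a rational $\F_q((z))$-subspace. Dimensions over $\F_q((y))$ are $b$ times those over $\F_q((z))$, so the definition of $\mu(\cK)$ gives $\Phi(P_0)\le0$. Thus $\Phi(P)\le0$ for every $P$.

Let $U_0$ be a subspace of one block, with basis $v_1,\dots,v_d$. View the $v_i$ as vectors of polynomials of degree less than $b$. They are independent over $\F_q((y))$. Consider the $\F_q[[y]]$-linear map
\[
\varphi:\F_q[[y]]^d\to\F_q[[z]]^{m-k},\qquad\varphi(a_1,\dots,a_d)=M\sum_ia_iv_i.
\]
By the previous paragraph, its kernel has rank at most $Rd$. The kernel of $\varphi$ modulo $y^K$ is isomorphic to $\cK^{[Kb]}\cap U_0^{\oplus K}$. By the Smith normal form, its dimension is at most $RdK$ plus the sum of the valuations of the nonzero invariant factors of $\varphi$. There are finitely many choices of $U_0$. So there is a constant $a\ge0$ with
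\begin{equation}\label{eq:constant}
\Phi_K(U_0^{\oplus K})\le a\qquad\text{for all }K\text{ and }U_0.
\end{equation}

\emph{General patterns.}
Let $U^K=U^K_1\oplus\cdots\oplus U^K_K$ be the largest maximizer of $\Phi_K$. Identifying all blocks with $\F_q^{mb}$, we claim that
\begin{equation}\label{eq:chain}
U^K_j\le U^{K-1}_j\le U^K_{j+1}\qquad(1\le j<K).
\end{equation}

For the second inclusion, note that $\Phi_K(0\oplus U')=\Phi_{K-1}(U')$. So $V=0\oplus U^{K-1}$ maximizes $\Phi_K$ among the subspaces with zero first block, which include $U^K\cap V$. By~\eqref{eq:super}, $\Phi_K(U^K+V)\ge\Phi_K(U^K)$, and hence $V\le U^K$.

For the first inclusion, note that $\cK^{[Kb]}$ projects onto $\cK^{[(K-1)b]}$. So $\Phi_K(U'\oplus\F_q^{mb})-\Phi_{K-1}(U')$ does not depend on $U'$. Put $V=U^{K-1}\oplus\F_q^{mb}$. Since $\Phi_K(U^K\cap V)\le\Phi_K(U^K)$, inequality~\eqref{eq:super} gives $\Phi_K(U^K+V)\ge\Phi_K(V)$. The first $K-1$ blocks of $U^K+V$ therefore maximize $\Phi_{K-1}$, and so they lie in $U^{K-1}$. This proves~\eqref{eq:chain}.

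The sequence $U_1^K,\dots,U_K^K$ is thus increasing, and it consists of at most $mb+1$ constant runs. Apply Claim~\ref{claim:window}(2) to $\cK^{[Kb]}\cap U^K$ and the partition into runs. It shows that $\Phi_K(U^K)$ is at most the sum of the corresponding quantities for the runs. By~\eqref{eq:constant}, $\Phi_K(U^K)\le(mb+1)a$.
\end{proof}

\subsection{Burst-Correcting Codes}

A linear code $\cC$ corrects bursts at rate $R$ exactly when, for every interval $W$, no nonzero word of $\cC_W$ is supported on the first $\lfloor(1-R)|W|\rfloor$ positions of $W$.

\begin{proposition}\label{prop:burst}
The family of all linear codes over $\F_q$ that correct bursts at rate $R$ is $R$-balanced.
\end{proposition}

\begin{proof}
Fix $b$ and an integer $J\ge3/\eps$. Put $K=J^2$, $w=Kb$ and $J'=\lfloor(1-R)J\rfloor$. Let $W$ have length $w$, let $U\le\F_q^W$ be a block subspace, and put $V=(U+\cC_W)/\cC_W$. Let $V_k\le V$ consist of the cosets that contain a vector vanishing on the first $k$ blocks.

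For $0\le k\le K-J$, the natural map
\[
U_{k+1}\oplus\cdots\oplus U_{k+J'}\longrightarrow V_k/V_{k+J}
\]
is injective. Indeed, if $x$ is in its kernel, then some word of $\cC_W$ agrees with $x$ on the first $k+J$ blocks. So $x$ belongs to the window code of blocks $k+1,\dots,k+J$. It is supported on the first $J'$ of these blocks, and hence $x=0$.

Now sum over $k$. All but at most $2J$ blocks are counted $J'$ times, so
\[
J'(\dim U-2Jb)\le\sum_k(\dim V_k-\dim V_{k+J})\le J\dim V.
\]
Thus $\dim V\ge(1-R)\dim U-3w/J$. Finally, $\dim(\cC_W\cap U)=\dim U-\dim V$.
\end{proof}

\begin{proposition}\label{prop:pascal}
The code $\cP_{n,R}$ has dimension $\lceil Rn\rceil$ and corrects bursts at rate $R$.
\end{proposition}

\begin{proof}
The series $z^{t_i}(1-z)^{-i}$ has order $t_i$, and these orders include $0,\dots,t_n-1$. So the $t_n$ checks are independent, and the dimension is $n-t_n=\lceil Rn\rceil$.

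Let $c$ be a nonzero word of the window code on $W=[a,e)$, with last nonzero position $j$. Reduce~\eqref{eq:pascal} modulo $z^{t_e}$ and multiply by $z^{-t_a}(1-z)^j$. We find that $z^{t_e-t_a}$ divides
\[
Q(z)=\sum_{i=a}^jc_i\,z^{t_i-t_a}(1-z)^{j-i}.
\]
This polynomial is nonzero, as $Q(1)=c_j$. Its degree is at most $j-a$, as $t_i-t_a\le i-a$. Therefore $j-a\ge t_e-t_a\ge\lfloor(1-R)|W|\rfloor$. So $j$ is not among the first $\lfloor(1-R)|W|\rfloor$ positions of $W$.
\end{proof}

\section{The Structure of Ambiguous Windows}\label{sec:structure}

From now on $q$ is prime. In this section we study one window $\F_q^w$, cut into $K$ consecutive blocks, and subscripts refer to blocks. Let $X=(X_1,\dots,X_K)$ be a random vector in $\F_q^w$. Let $E=(E_1,\dots,E_K)$ be side information, jointly distributed with $X$ in an arbitrary way.

For $D\le\F_q^w$, let $D_k$ be its window code on block $k$. We define the ambiguities
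\[
f(D)=H(X\mid X\bmod D,\,E),\qquad f_k(D)=H(X_k\mid X_k\bmod D_k,\,E_k).
\]
The failures of additivity are measured by
\[
\Delta(D)=\sum_kf_k(D)-f(D),\qquad\tau=\sum_kH(X_k,E_k)-H(X,E).
\]
For $D\le D'$, we also put
\[
\sigma(D,D')=\dim(D'/D)-H(X\bmod D\mid X\bmod D',\,E)=\dim(D'/D)-f(D')+f(D).
\]
This measures how far the coset of $D$ is from being uniform inside the coset of $D'$.

\begin{claim}\label{claim:basic}
The quantities $\tau$, $\Delta$ and $\sigma$ are nonnegative. Moreover:
\begin{enumerate}
\item If $D\le D'\le D''$, then $\sigma(D,D'')=\sigma(D,D')+\sigma(D',D'')$.
\item If $D\le D'$, then $\Delta(D')\le\Delta(D)+\sigma(D,D')$.
\item Let $S=(X\bmod D,E)$, and let $u$ be independent of $S$ and uniform on a subspace $V$. Adding $u$ to the first component of $S$, we have $H(S+u)-H(S)=\sigma(D,D+V)$.
\end{enumerate}
\end{claim}

\begin{proof}
The chain rule gives $f(D)=\sum_kH(X_k\mid X_{<k},X\bmod D,E)$. Each term is at most $f_k(D)$ by Claim~\ref{claim:window}(3), so $\Delta\ge0$. The nonnegativity of $\tau$ and $\sigma$, and item 1, are immediate. For item 2, use $f_k(D')-f_k(D)\le\dim(D'_k/D_k)$ and Claim~\ref{claim:window}(2). For item 3, put $D'=D+V$ and note that $H(S+u)=H(X\bmod D',E)+\dim(D'/D)$.
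\end{proof}

\subsection{From Ambiguity to a Perturbation}

\begin{definition}[perturbation]
Let $G=G_1\oplus\cdots\oplus G_K$ be a finite $\F_q$-vector space that acts on a finite set, with the action written as addition. Let $S$ be a random element of that set. A \emph{perturbation} of $S$ is a $G$-valued random variable $Z=(Z_1,\dots,Z_K)$ jointly distributed with $S$. Its \emph{size} and \emph{cost} are
\[
\|Z\|=\sum_kH(Z_k),\qquad\operatorname{cost}(Z)=\|Z\|-\min\{H(Z\mid S),\,H(Z\mid S+Z)\}.
\]
\end{definition}

A perturbation of small cost has almost independent blocks. It is also almost independent of $S$ and of $S+Z$.

\begin{lemma}\label{lem:perturb}
Let $U\le D$ be a block subspace. Let $G=\F_q^w/U$ act on $S=(X\bmod D,E)$ by translating the first component. Then $S$ has a perturbation $Z$ with
\[
\operatorname{cost}(Z)\le2\tau+\Delta(D),\qquad\|Z\|\ge\sum_kH(X_k\bmod U_k\mid X_k\bmod D_k,\,E_k)-\Delta(D).
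\]
\end{lemma}

\begin{proof}
Regard each block as a vector of $\F_q^w$ by padding it with zeros. Define
\[
A_k=\big((X_{k+1}+\cdots+X_K)\bmod D,\ E_{>k}\big),\qquad B_k=A_k+X_k,\qquad Y_k=(X_k\bmod D_k,\,E_k).
\]
Then $A_0=S$, the variable $A_K$ is constant, and $A_{k-1}$ is the pair $(B_k,E_k)$. Put
\[
\tau_k=I(X_k,E_k;\,X_{>k},E_{>k}),\qquad\Delta_k=I(X_k;B_k\mid Y_k).
\]
We have $\sum_k\tau_k=\tau$. Both $B_k$ and $Y_k$ are functions of $(X_{<k},S)$, so $\Delta_k\le f_k(D)-H(X_k\mid X_{<k},S)$. Hence $\sum_k\Delta_k\le\Delta(D)$.

\emph{One block.}
Let $X'_k$ be a copy of $X_k$ that is conditionally independent of it given $(B_k,Y_k)$. Put $Z_k=(X_k-X'_k)\bmod U_k$. Then
\[
A_k+Z_k=B_k-X_k'\sim A_k.
\]
Given $(X_k,Y_k)$, the variables $A_k$ and $B_k$ determine each other. So
\begin{align*}
I(A_k;Z_k)&\le I(A_k;X_k,Y_k)+I(B_k;X'_k\mid X_k,Y_k)\\
&\le\tau_k+I(B_k,X_k;X'_k\mid Y_k)=\tau_k+\Delta_k.
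\end{align*}
The pairs $(A_k,Z_k)$ and $(A_k+Z_k,Z_k)$ have the same entropy, and so do their first components. Therefore
\begin{equation}\label{eq:oneblock}
H(Z_k\mid A_k+Z_k)=H(Z_k\mid A_k)\ge H(Z_k)-\tau_k-\Delta_k.
\end{equation}
Conditioning on $(X_k,B_k,Y_k)$ also gives
\begin{equation}\label{eq:onesize}
H(Z_k)\ge H(X_k\bmod U_k\mid B_k,Y_k)\ge H(X_k\bmod U_k\mid Y_k)-\Delta_k.
\end{equation}

\emph{All blocks.}
By downward induction on $k$, we construct a perturbation $Z_{>k}=(Z_{k+1},\dots,Z_K)$ of $A_k$. Each of its components will have the law found above, and its cost will be at most $\sum_{j>k}(2\tau_j+\Delta_j)$. The case $k=K$ is empty. The case $k=0$, together with~\eqref{eq:onesize}, proves the lemma.

Suppose that the joint law of $(A_k,Z_{>k})$ has been constructed. Start with $(X_k,E_k,A_k)$, and sample $Z_k$ from $A_k$ alone. Put $A'=A_k+Z_k$. Since $A'\sim A_k$, we can next sample $Z_{>k}$ from $A'$ alone. Put $A''=A'+Z_{>k}$ and $Z_{\ge k}=(Z_k,Z_{>k})$.

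The variable $A_{k-1}$ is a function of $(A_k,X_k,E_k)$, so
\[
H(Z_{\ge k}\mid A_{k-1})\ge H(Z_{\ge k}\mid A_k,X_k,E_k)=H(Z_k\mid A_k)+H(Z_{>k}\mid A').
\]
Similarly, $A_{k-1}+Z_{\ge k}$ is a function of $(A'',X_k,E_k)$. The pair $(Z_{\ge k},A'')$ depends on $(X_k,E_k)$ only through $A_k$, so their mutual information is at most $\tau_k$. Hence
\begin{align*}
H(Z_{\ge k}\mid A_{k-1}+Z_{\ge k})&\ge H(Z_{\ge k}\mid A'')-\tau_k\\
&=H(Z_{>k}\mid A'')+H(Z_k\mid A',Z_{>k})-\tau_k\\
&=H(Z_{>k}\mid A'+Z_{>k})+H(Z_k\mid A')-\tau_k.
\end{align*}
By~\eqref{eq:oneblock}, the cost has grown by at most $2\tau_k+\Delta_k$.
\end{proof}

\subsection{From a Perturbation to a Subspace}

\begin{lemma}\label{lem:absorb}
There is a constant $C'_q$ such that the following holds. Suppose that $\dim G\le w$, and that $S$ has a perturbation $Z$ of cost at most $c$. Let $J\ge1$ be an integer, and put $\xi=C'_q(2^Jc+w/J)$. Then there are a random variable $\Omega$, jointly distributed with $S$, and subspaces $V_k\le G_k$ determined by $\Omega$, such that
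\[
I(S;\Omega)\le\xi,\qquad H(S+u\mid\Omega)-H(S\mid\Omega)\le\xi,\qquad\E\dim V\ge\|Z\|-\xi.
\]
Here $V=\bigoplus_kV_k$, and given $\Omega$ the vector $u$ is uniform on $V$ and independent of $S$.
\end{lemma}

\begin{proof}
\emph{Taking a difference.}
Let $Y$ be any perturbation of $S$ of cost at most $c'$, and put $B=S+Y$. Let $Y'$ be a copy of $Y$ that is conditionally independent of it given $B$. Put $\Omega=Y-Y'$, so that $S+\Omega=B-Y'$.

We have $H(Y,Y'\mid B)=2H(Y\mid B)$ and $H(Y,Y'\mid S)=H(Y\mid S)+H(Y\mid B)$. By symmetry, $H(Y,Y'\mid S+\Omega)$ has the latter value too. So for each $Q\in\{S,\,S+\Omega,\,B\}$,
\[
H(\Omega\mid Q)+H(Y\mid\Omega,Q)=H(Y,Y'\mid Q)\ge2\|Y\|-2c'.
\]
Applying the chain rule in each block gives
\begin{equation}\label{eq:blocks}
\|\Omega\|+\sum_kH(Y_k\mid\Omega_k)+\sum_kI(Y_k;Y'_k)=2\|Y\|.
\end{equation}
Subtracting, we obtain
\begin{equation}\label{eq:three}
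\Big[\|\Omega\|-H(\Omega\mid Q)\Big]+\Big[\sum_kH(Y_k\mid\Omega_k)-H(Y\mid\Omega,Q)\Big]+\sum_kI(Y_k;Y'_k)\le2c'.
\end{equation}
The three terms are nonnegative, so each is at most $2c'$. In particular, $\Omega$ is a perturbation of $S$ of cost at most $2c'$, and $\|\Omega\|\ge\sum_kH(Y_k\mid Y'_k)\ge\|Y\|-2c'$.

\emph{Stopping.}
Iterate this operation, starting from $Z^{(0)}=Z$. The perturbation $Z^{(j)}$ has cost at most $2^jc$, and its size lies between $\|Z\|-2^{j+1}c$ and $w$. For some $j<J$ we have $\|Z^{(j+1)}\|\le\|Z^{(j)}\|+w/J$. Fix this $j$, and use the notation above with $Y=Z^{(j)}$, $\Omega=Z^{(j+1)}$ and $c'=2^jc$.

Apply Lemma~\ref{lem:bsg} to each pair $(Y_k,-Y'_k)$. The right sides sum to at most $6c'+2w/J$. Theorem~\ref{thm:pfr} then gives subspaces $V_k$, determined by $\Omega_k$, with
\begin{equation}\label{eq:close}
\sum_k\E_{\omega\sim\Omega_k}\,d\big[(Y_k\mid\Omega_k=\omega);\,u_{V_k}\big]\le\delta:=C_q(6c'+2w/J).
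\end{equation}

\emph{The three conclusions.}
First, $I(S;\Omega)\le\|\Omega\|-H(\Omega\mid S)\le2c'$.

Second, let $u$ be uniform on $V$ and independent of all other variables given $\Omega$. Since $S+u=B+(u-Y)$,
\begin{align*}
H(S+u\mid\Omega)-H(S\mid\Omega)&=I(u;S+u\mid\Omega)\le I(u;\,B,u-Y\mid\Omega)\\
&=H(u-Y\mid B,\Omega)-H(Y\mid B,\Omega)\\
&\le\sum_k\big[H(u_k-Y_k\mid\Omega_k)-H(Y_k\mid\Omega_k)\big]+2c'\le2\delta+2c'.
\end{align*}
The last line uses~\eqref{eq:three} with $Q=B$, and then~\eqref{eq:ruzsa} and~\eqref{eq:close}.

Third, by~\eqref{eq:ruzsa}, \eqref{eq:close} and~\eqref{eq:blocks},
\[
\E\dim V\ge\sum_kH(Y_k\mid\Omega_k)-2\delta\ge2\|Y\|-\|\Omega\|-2c'-2\delta\ge\|Z\|-4c'-w/J-2\delta.
\]
Each error term is at most $\xi$ for a suitable $C_q'$.
\end{proof}

\subsection{Exhausting the Ambiguity}

We now apply the two lemmas repeatedly. The constant $\gamma$ below depends neither on the number of blocks nor on their lengths.

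\begin{proposition}\label{prop:structure}
For every prime $q$ and $\eps>0$ there is $\gamma>0$ such that the following holds. Suppose that $\tau+\Delta(D)\le\gamma w$. Then there are a random variable $\Omega$ with $I(X,E;\Omega)\le\eps w$, and a block subspace $U$ determined by $\Omega$, such that
\[
f(D)\le\sum_kH(X_k\mid X_k\bmod U_k,\,E_k,\,\Omega)-\E\dim\big((D+U)/D\big)+\eps w.
\]
\end{proposition}

\begin{proof}
Let $T=\lfloor4/\eps\rfloor+1$ and $\gamma_T=\eps/4$. For $t=T-1,\dots,0$, choose first an integer $J_t$ and then $\gamma_t>0$ so that
\[
5\gamma_t+3\xi_t\le\gamma_{t+1},\qquad\text{where }\xi_t=C'_q\big(5\cdot2^{J_t}\gamma_t+1/J_t\big).
\]
We take $\gamma=\gamma_0$.

A superscript $\omega$ will mean that a quantity is computed conditionally on $\Omega=\omega$. Conditioning on $\Omega$ lowers any conditional entropy of functions of $(X,E)$ by an amount between $0$ and $\iota=I(X,E;\Omega)$. So, for fixed subspaces, each of $\E\tau^\omega$, $\E\Delta^\omega$ and $\E\sigma^\omega$ exceeds its unconditioned value by at most $\iota$.

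At stage $t$ we will have $\Omega$, and a block subspace $U$ determined by $\Omega$. With $D'=D+U$, they will satisfy
\begin{equation}\label{eq:invariant}
\iota+\E\sigma^\omega(D,D')\le\gamma_tw,\qquad\E\dim U\ge t\eps w/4.
\end{equation}
We begin with $\Omega$ constant and $U=0$. At each stage, put
\[
r=\sum_kH(X_k\bmod U_k\mid X_k\bmod D'_k,\,E_k,\,\Omega).
\]

\emph{If $r\le\eps w/2$, we stop.} We have
\[
f(D)\le\E f^\omega(D)+\iota=\E\big[f^\omega(D')-\dim(D'/D)+\sigma^\omega(D,D')\big]+\iota.
\]
Since $\Delta^\omega(D')\ge0$ and $U_k\le D'_k$, we also have
\[
\E f^\omega(D')\le\sum_k\E f_k^\omega(D')=r+\sum_kH(X_k\mid X_k\bmod U_k,\,E_k,\,\Omega).
\]
Together with~\eqref{eq:invariant}, these prove the proposition.

\emph{If $r>\eps w/2$, we enlarge $U$.} For each $\omega$, apply Lemma~\ref{lem:perturb} to the conditional law of $(X,E)$ and to $U\le D'$. The resulting perturbation of $S=(X\bmod D',E)$ has cost at most $c^\omega=2\tau^\omega+\Delta^\omega(D')$. By Claim~\ref{claim:basic}(2),
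\[
\E c^\omega\le2\tau+\Delta(D)+3\iota+\E\sigma^\omega(D,D')\le5\gamma_tw.
\]
The expected size of the perturbation is at least $r-5\gamma_tw$.

Next apply Lemma~\ref{lem:absorb} with $J=J_t$, again for each $\omega$. Its error term is affine in the cost, so it averages to at most $\xi_tw$. We obtain a variable $\Omega'$, which we sample from $(S,\Omega)$, and a subspace $V=\bigoplus_kV_k$ of $\F_q^w/U$. Let $U^+$ be the preimage of $V$ in $\F_q^w$. It is a block subspace. Put $D''=D+U^+$. We replace $(\Omega,U)$ by $((\Omega,\Omega'),U^+)$.

The quantity $\iota$ grows by $I(S;\Omega'\mid\Omega)\le\xi_tw$. The extra conditioning raises the expectation of $\sigma(D,D')$ by at most the same amount. By Claim~\ref{claim:basic}(3), the expectation of $\sigma(D',D'')$ given $(\Omega,\Omega')$ is at most $\xi_tw$. So, by Claim~\ref{claim:basic}(1), the first quantity in~\eqref{eq:invariant} is now at most $(\gamma_t+3\xi_t)w\le\gamma_{t+1}w$. The expected dimension of $U$ has grown by at least
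\[
r-(5\gamma_t+\xi_t)w\ge\eps w/4.
\]
Thus~\eqref{eq:invariant} holds at stage $t+1$. Stage $T$ cannot be reached, because $\dim U\le w$. So the process stops.
\end{proof}

\section{List-Recovery of Balanced Codes over Prime Fields}

\subsection{A General Entropy Bound}

Subscripts now refer to single coordinates or to intervals. One statement will cover all our kinds of noise.

\begin{definition}[noise model]
A \emph{noise model} consists of finite sets $\cE$ and $\cN$, a set of allowed triples $\cA\subseteq\F_q\times\cE\times\cN$, a distribution $\nu$ on $\cN$, and a continuous function $\eta$ on the distributions over $\cN$. We require that every random triple $(x,e,s)\in\cA$ satisfy $H(x\mid e)\le\eta(\text{law of }s)$.
\end{definition}

We think of $x$ as the transmitted symbol, $e$ as the received one, and $s$ as the random state of the channel.

\begin{theorem}\label{thm:master}
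Fix a prime $q$, an $R$-balanced family over $\F_q$ and a noise model. Let $\cC\le\F_q^n$ belong to the family. Let $(X_i,E_i,N_i)_{i<n}$ be random triples in $\cA$, with any joint law under which the $N_i$ are independent with law $\nu$. Then
\[
H(X\mid X\bmod\cC,\,E)\le\big(R-1+\eta(\nu)\big)_+\,n+o(n).
\]
The $o(n)$ term depends only on $q$, the family and the noise model.
\end{theorem}

\begin{proof}
Fix $\eps>0$, and let $\gamma$ be given by Proposition~\ref{prop:structure}. For an interval $W$, put
\[
f(W)=H(X_W\mid X_W\bmod\cC_W,\,E_W),\qquad\psi(W)=f(W)+H(X_W,E_W).
\]
By Claims~\ref{claim:window}(1) and~\ref{claim:basic}, both functions are subadditive when $W$ is cut into blocks $B$. The difference $\sum_B\psi(B)-\psi(W)$ is the quantity $\tau+\Delta(\cC_W)$ of Section~\ref{sec:structure}. Also $0\le\psi(W)\le\Lambda|W|$, where $\Lambda=2+\log|\cE|$.

\emph{Choosing a scale.}
Let $J=\lceil\Lambda/(\eps\gamma)\rceil$ and $b_0=1$. For $j<J$, let $b_{j+1}$ be the multiple of $b_j$ that Definition~\ref{def:balanced} provides for $b_j$ and $\eps$. Assume that $n\ge b_J/\eps$, and let $n'$ be the largest multiple of $b_J$ that is at most $n$.

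Let $\Psi_j$ be the sum of $\psi$ over the aligned intervals of length $b_j$ in $[0,n')$. Then $\Lambda n\ge\Psi_0\ge\cdots\ge\Psi_J\ge0$. So $\Psi_j-\Psi_{j+1}\le\eps\gamma n$ for some $j<J$. Cut $[0,n')$ into windows of length $w=b_{j+1}$, and cut these into blocks of length $b_j$. Call a window \emph{good} if it has $\tau+\Delta(\cC_W)\le\gamma w$. By Markov's inequality, the good windows cover all but $2\eps n$ of the $n$ coordinates.

\emph{A good window.}
Apply Proposition~\ref{prop:structure} with $D=\cC_W$. We sample the resulting variable $\Omega_W$ from $(X_W,E_W)$. Fix a value $\omega$, and let $\mathcal I\subseteq W$ be an information set of the corresponding block subspace $U$. Each block of $X_W$ is determined by its coset modulo $U$ and its symbols in $\mathcal I$. Moreover, the family is balanced, so
\[
\dim\big((\cC_W+U)/\cC_W\big)=|\mathcal I|-\dim(\cC_W\cap U)\ge(1-R)|\mathcal I|-\eps w.
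\]
Let $\nu_{i,\omega}$ be the law of $N_i$ given $\Omega_W=\omega$. The conditioned triple still lies in $\cA$, so $H(X_i\mid E_i,\Omega_W=\omega)\le\eta(\nu_{i,\omega})$. We conclude that
\begin{align*}
f(W)&\le\E_\omega\sum_{i\in\mathcal I}\big(H(X_i\mid E_i,\Omega_W=\omega)-1+R\big)+2\eps w\\
&\le\sum_{i\in W}\E_\omega\big(\eta(\nu_{i,\omega})-1+R\big)_++2\eps w.
\end{align*}
The $N_i$ are independent, so
\[
\sum_{i\in W}I(N_i;\Omega_W)\le I(N_W;\Omega_W)\le I(X_W,E_W;\Omega_W)\le\eps w.
\]
By Pinsker's and Jensen's inequalities, the statistical distance between $\nu_{i,\omega}$ and $\nu$ is at most $\sqrt{\eps\ln q}$ on average over $i$ and $\omega$. The function $\eta$ is bounded and uniformly continuous. Hence
\[
f(W)\le\big(R-1+\eta(\nu)\big)_+\,w+\beta(\eps)w,
\]
where $\beta(\eps)\to0$ as $\eps\to0$, and $\beta$ depends only on $q$ and $\eta$.

Finally, sum over the good windows, and use $f(W)\le|W|$ on the remaining intervals. By subadditivity, $H(X\mid X\bmod\cC,E)\le(R-1+\eta(\nu))_+\,n+(\beta(\eps)+2\eps)n$. As $\eps$ was arbitrary, the theorem follows.
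\end{proof}

\subsection{List-Recovery from Erasures}

\begin{theorem}[list-recovery with erasures]\label{thm:erasures}
Fix a prime $q$, an $R$-balanced family over $\F_q$, an integer $1\le\ell\le q$, and reals $\alpha\in[0,1)$ and $\eps>0$. Let $\cC\le\F_q^n$ be in the family, with $n$ large enough. Erase each position independently with probability $\alpha$. With probability at least $1-e^{-\eps^2n/2}$, every rectangle whose sides at unerased positions have size at most $\ell$ contains at most
\[
q^{(R-R^*_{\mathrm{erasures}})_+\,n+\eps n}
\]
codewords. In particular, $L_\ell(\cC)\le q^{(R-1+\log_q\ell)_+\,n+o(n)}$.
\end{theorem}

\begin{proof}
Let $N_i$ indicate that position $i$ is erased. Let $L(N)\ge1$ be the largest number of codewords in an admissible rectangle. For each value of $N$, fix a rectangle $\prod_iT_i$ that attains this number. Put $E_i=T_i$, and let $X$ be uniform among the codewords in the rectangle.

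The allowed triples $(x,T,s)$ are those with $x\in T$, and with $|T|\le\ell$ if $s=0$. A random allowed triple with $\Pr[s=1]=a$ has
\[
H(x\mid T)\le\E\log|T|\le a+(1-a)\log\ell,
\]
and we take the right side as $\eta$. Then $1-\eta(\nu)=R^*_{\mathrm{erasures}}$. Since $X\bmod\cC$ is constant, Theorem~\ref{thm:master} gives
\[
\E\log L(N)=H(X\mid E,N)\le H(X\mid E)\le(R-R^*_{\mathrm{erasures}})_+\,n+\eps n/2.
\]
Erasing one more position multiplies $L(N)$ by a factor between $1$ and $q$. By McDiarmid's inequality, $\log L(N)$ exceeds its mean by more than $\eps n/2$ with probability at most $e^{-\eps^2n/2}$. The last assertion is the case $\alpha=0$, in which nothing is random.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burst}]
Combine Propositions~\ref{prop:burst} and~\ref{prop:pascal} with Theorem~\ref{thm:erasures}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
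The upper bound follows from Proposition~\ref{prop:conv} and Theorem~\ref{thm:erasures}.

For the converse, let $\cU$ be a rational subspace of dimension $d$ that attains $\mu=\mu(\cK)$. Choose $A\in GL_m(\F_q(z))$ that maps $\cU$ to the span of the first $d$ unit vectors. Then $(A\cK)^{[N]}$ has a subcode of dimension $\mu dN$ supported on $dN$ coordinates. Applying~\eqref{eq:lower} on these coordinates gives a rectangle with at least $q^{(\mu-1+\log_q\ell)dN}$ codewords.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Suppose that the $g_j$ are independent over $\F_q(z)$. The first code is a line that lies in no proper rational subspace, so it has $\mu=1/m$. The second is a hyperplane that contains no nonzero rational vector. It meets a rational subspace of dimension $d\ge1$ in dimension $d-1$, so it has $\mu=1-1/m$. By Theorem~\ref{thm:conv}, it has $L_\ell=q^{o(n)}$ when $\ell\le q^{1/m}$.

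The $g_j$ are dependent exactly when the second code has a nonzero word of finite weight. In that case, $\Omega(n)$ shifts of this word have disjoint supports. Their subset sums lie in a rectangle with sides of size at most two, so $L_2\ge2^{\Omega(n)}$.
\end{proof}

\subsection{List-Recovery from Errors}

An \emph{adversary} knows the transmitted codeword $c$. It also sees a random set of marked positions, which contains each position independently with probability $\rho$. It then chooses input lists $T_i$ of size $\ell$, subject to $c_i\in T_i$ at every unmarked position. The decoder sees only the lists.

\begin{theorem}[list-recovery with errors]\label{thm:errors}
Fix a prime $q$, an integer $1\le\ell<q$, and reals $\rho\in(0,1-\ell/q)$ and $\eps>0$. Fix an $R$-balanced family over $\F_q$ with $R\le1-h_{q,\ell}(\rho)$. Every code in the family of large enough length $n$ has a randomized decoder that outputs at most $q^{\eps n}$ codewords and has the following property. For every codeword and every adversary, the output contains the transmitted codeword with probability at least $1-\eps$.
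\end{theorem}

\begin{proof}
Consider the finite zero-sum game in which one player picks a decoder, and the other picks a codeword and an adversary. By the minimax theorem, it suffices to find a decoder for each fixed distribution over codewords and adversaries.

Let $X$ be the transmitted codeword, let $E_i=T_i$, and let $N_i$ indicate that $i$ is marked. The allowed triples $(x,T,s)$ are those with $|T|=\ell$, and with $x\in T$ if $s=0$. For a random allowed triple with $\Pr[s=1]=a$, revealing whether $x\in T$ shows that
\[
H(x\mid T)\le h_{q,\ell}\big(\Pr[x\notin T]\big)\le h_{q,\ell}\big(\min(a,1-\ell/q)\big).
\]
Here we used that $h_{q,\ell}$ increases up to its maximum at $1-\ell/q$. We take the right side as $\eta$. Theorem~\ref{thm:master} gives $H(X\mid E)\le\eps^2n$ for large $n$, uniformly over the fixed distribution.

Output all codewords whose posterior probability is at least $q^{-\eps n}$. There are at most $q^{\eps n}$ of them. By Markov's inequality, $X$ is missed with probability at most $\eps$.
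\end{proof}

A channel $P$ with input alphabet $\F_q$ and finite output alphabet is \emph{symmetric} if the additive group $\F_q$ acts on the outputs with $P(e+a\mid x+a)=P(e\mid x)$. Additive noise channels and erasure channels are examples. The capacity of a symmetric channel is attained by the uniform input, and we measure it in base $q$.

\begin{theorem}[symmetric channels]\label{thm:channel}
Fix a prime $q$, an $R$-balanced family over $\F_q$, and a symmetric channel of capacity $\kappa>R$. Send a uniformly random word of a code in the family through the channel. Under maximum a posteriori decoding of each symbol, the expected fraction of wrong symbols tends to zero as the length grows.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $(1-\delta)\kappa\ge R$. Erasing each output independently with probability $\delta$ gives a symmetric channel of capacity $(1-\delta)\kappa$. Let $X$ be uniform on $\F_q^n$, and let $\widetilde E$ be the output of this weaker channel. Apply Theorem~\ref{thm:master} with $N_i=(X_i,\widetilde E_i)$, taking $\eta$ to be the conditional entropy of the first component given the second. We get $H(X\mid X\bmod\cC,\widetilde E)=o(n)$.

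By symmetry, all cosets of $\cC$ contribute equally. So let $c$ be a uniform codeword, and let $E$ and $\widetilde E$ now denote its outputs before and after the erasures. Then $H(c\mid\widetilde E)=o(n)$.

We finish with the usual area argument (compare~\cite{RP24}). Output $i$ is erased with probability $\delta$, so
\[
H(c\mid\widetilde E)\ge\sum_iI(c;E_i\mid\widetilde E,E_{<i})\ge\delta\sum_i\big[H(E_i\mid E_{\ne i})-H(E_i\mid c_i)\big]=\delta\sum_iI(c_i;E_i\mid E_{\ne i}).
\]
The $i$-th term on the right is the expected mutual information of the channel, when its input law is the posterior law of $c_i$ given $E_{\ne i}$.

Distinct inputs have distinct output laws. Otherwise, these laws would be invariant under a nonzero shift, hence under all of $\F_q$, and $\kappa$ would be zero. So the mutual information is a continuous function of the input law that vanishes only at point masses. By compactness, the posterior laws approach point masses in probability, on average over $i$.
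\end{proof}

\subsection{Sharpness}\label{sec:sharp}

We close with the examples promised in Remark~\ref{rem:sharp}.

\paragraph{The field must be prime.}
Let $q=p^s$ with $p$ prime and $s\ge2$, and take every input list to be $\F_p$. The capacity for $\ell=p$ is $1-1/s\ge1/2$. Over $\F_q$, the code $\cP_{n,R}$ still corrects bursts at rate $R$. But its checks are defined over $\F_p$, so it has at least $p^{Rn}$ codewords in this rectangle, however small $R>0$ is. Likewise, if $\theta\in\F_p[[z]]$ is not rational, then $u\mapsto(u,\theta u)$ is semistable over $\F_q$, yet has $p^{n/2}$ codewords in the rectangle.

\paragraph{The $o(n)$ term cannot be improved.}
Let $q\ge5$ be prime, so that rate $1/2$ is below capacity for $\ell=2$. Let $\theta=\sum_{j\ge0}z^{e_j}$, where $e_0=0$ and the gaps $e_{j+1}-e_j$ are positive and tend to infinity. This series is not rational. Let $d$ be the number of exponents $e_j$ below $N$.

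Consider the $N$ codewords $(z^t,z^t\theta)\bmod z^N$ with $0\le t<N$. The support of each meets the supports of at most $d^2$ of them, itself included. So at least $N/d^2$ of them have disjoint supports, and their subset sums give $2^{N/d^2}$ codewords in $\{0,1\}^n$. We can make $d$ tend to infinity as slowly as we like. Hence no fixed sublinear function bounds $\log L_2$ for all semistable codes.

\paragraph{The corrupted positions cannot be adversarial.}
The truncation $\cK^{[N]}$ has $q^{k\lfloor\alpha N\rfloor}$ codewords supported on its last $\lfloor\alpha N\rfloor$ steps. Erasing or corrupting these steps, which form at most an $\alpha$ fraction of the positions, produces an exponentially large output list. The same happens for the Pascal codes.

\end{document}
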